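\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\arad}{\overline{\mathrm{rad}}^{\,2}}

\title{Multiple Packing:\\Polynomial Density Gains via Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subset of $\R^n$ is an $(N,L-1)$-average-radius multiple packing if any $L$ of its points have mean squared distance more than $nN$ from their centroid. The best known lower bound on the density of such a set for $L\ge3$, due to Blinovsky and to Zhang and Vatedka, comes from expurgating a random point set. For every fixed $L$ and all large $n$, we exceed the density of that construction by a factor $n^{2/(L-1)}/200$. Our packings are lattices, and a single lattice serves all list sizes up to any fixed bound. The exponential rate is unchanged, and the case $L=2$ is Klartag's sphere packing theorem. The main new ingredient is a sharp inequality: if all sublattices of a lattice have determinant at least $1$, then any $L\ge2$ distinct lattice points have mean squared distance at least $(L-1)L^{-L/(L-1)}$ from their centroid.
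\end{abstract}

\section{Introduction}

Fix $N>0$ and an integer $L\ge2$. A set $\mathcal C\subset\R^n$ is an \emph{$(N,L-1)$-multiple packing} if no closed ball of radius $\sqrt{nN}$ holds $L$ of its points. In the language of coding theory, $\mathcal C$ can be decoded from noise of norm $\sqrt{nN}$ with lists of size $L-1$. We work with the stronger \emph{average-radius} requirement that any $L$ points of $\mathcal C$ have mean squared distance more than $nN$ from their centroid. For $L=2$, both notions describe sphere packings.

The \emph{density} of $\mathcal C$ is its number of points per unit volume, and its \emph{rate} is $\frac1n$ times the logarithm of the density. Let $\overline C_{L-1}(N)$ be the largest rate of average-radius multiple packings as $n\to\infty$. The main theorem of Zhang and Vatedka \cite{ZV22a} is
\begin{equation}\label{eq:zv}
\overline C_{L-1}(N)\ge R_L(N):=\frac12\ln\frac{L-1}{2\pi eNL}-\frac{\ln L}{2(L-1)},
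\end{equation}
a bound first stated by Blinovsky \cite{Bli05}. Their proof samples independent points and deletes one point from each list that violates the requirement.

For $L=2$, the right side of \eqref{eq:zv} is Minkowski's exponent. The improvements to Minkowski's bound found so far multiply the density by factors that grow at most polynomially in $n$. This paper obtains a polynomial factor for every fixed $L$, and does so with lattices.

Passing to lattices raises a difficulty when $L\ge3$. A lattice contains parallelograms, prisms, cubes and other affinely dependent lists, and such a list is far more likely to occur in a random lattice than among independent points. We prove that, for every fixed $L$ and large $n$, dependent lists are not the bottleneck in a random lattice. The remaining lists can be handled by the deformation method of Klartag \cite{Kla25}.

\section{Related works}

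For $L=2$, write the fraction of space covered by the balls as $g(n)2^{-n}$. Rogers \cite{Rog47} obtained $g(n)\ge cn$. Campos, Jenssen, Michelen and Sahasrabudhe \cite{CJMS23} reached order $n\ln n$ with non-lattice packings. Klartag \cite{Kla25} reached order $n^2$ with lattices. A further factor $\ln\ln n$ was gained by Abuya, Gargava and Zhao \cite{AGZ26} in infinitely many dimensions, and by Gargava, Gr\"obner and Simkin \cite{GGS26} in all large dimensions.

For $L\ge3$, the bound \eqref{eq:zv} improves on the one given by the method of Blachman and Few \cite{BF63}. For ordinary multiple packings it also follows from error exponents \cite{ZV22c}. The first term of $R_L(N)$ is an upper bound on the rate \cite{ZV22b}. We know of no published bound for $L\ge3$ that beats expurgation by a factor growing with $n$.

List decoding of specific lattices is studied in \cite{GP12,MP22}. For random Construction-A lattices at gap $\delta$ to capacity, \cite{ZV19} proves a list-size bound that is at least exponential in $1/\delta$.

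Our geometric inequality is a statement of reverse Minkowski type: a lattice without dense sublattices has few points in a small ball. The general theorem of this type is due to Regev and Stephens-Davidowitz \cite{RS17}, and a sharp version for the Epstein zeta function appears in \cite{ERS22}. We need an exact constant, for lists centered anywhere.

\section{Our results}

Let $V_m$ be the volume of the unit ball in $\R^m$, and put
\begin{equation}\label{eq:lambda}
\lambda_{n,L}(N):=\left(\frac{L!}{L^{n/2}\,V_{n(L-1)}\,(nLN)^{n(L-1)/2}}\right)^{\frac1{L-1}}.
\end{equation}
By Stirling's formula, for fixed $L$,
\[
\lambda_{n,L}(N)=(1+o(1))\Big(L!\sqrt{\pi n(L-1)}\Big)^{\frac1{L-1}}e^{nR_L(N)}.
\]
At this density a random point set has as many bad lists as points, so the expurgation argument of \cite{ZV22a} stops there (see Section~\ref{sec:conn}).

Theorem~\ref{thm:main} shows that, for every fixed $L\ge2$ and all sufficiently large $n$, there is a \emph{lattice} $(N,L-1)$-average-radius multiple packing of density
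\begin{equation}\label{eq:new}
\frac1{200}\,n^{\frac2{L-1}}\,\lambda_{n,L}(N).
\end{equation}
For example, the gain is of order $n$ for $L=3$ and of order $n^{2/3}$ for $L=4$. For any fixed $M$, one lattice attains \eqref{eq:new} for all $L\le M$ at once, each $L$ with its own $N$.

This result implies \eqref{eq:zv}. Since the gain is polynomial, it does not raise the limiting rate $R_L(N)$. For $L=2$ it is Klartag's theorem and is weaker than \cite{GGS26}. The new cases are $L\ge3$.

Our second result, Theorem~\ref{thm:simplex}, is deterministic and holds in every dimension. If all sublattices of $\Lambda$ have determinant at least $1$, then any distinct $x_1,\dots,x_L\in\Lambda$ with centroid $\bar x$ satisfy
\begin{equation}\label{eq:sigma}
\sum_{i=1}^L\|x_i-\bar x\|^2\ge\sigma_L:=(L-1)L^{-\frac1{L-1}}.
\end{equation}
Equality holds for a regular simplex whose edges generate a lattice of determinant $1$. The inequality is strict for affinely dependent points.

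\section{Our techniques}

We start from a Haar random lattice. With high probability it has no dense sublattice of bounded rank. The strict form of \eqref{eq:sigma} then shows that all affinely dependent lists are safe, with a constant factor to spare in the radius.

The average squared radius of a list is a linear function of the quadratic form used to measure distances. Each affinely independent list therefore imposes one linear constraint on a form with about $n^2/2$ parameters. We let the form perform a Brownian motion that sticks to each constraint it meets. This is the process of Klartag \cite{Kla25}, which is related to the walk of Lovett and Meka \cite{LM15}. Our constraints have rank $L-1$ and nearly equal nonzero eigenvalues, and we compute the rate at which they are met.

To prove \eqref{eq:sigma}, we attach weights to the points and minimize over both the weights and the lattice. As in \cite{SW16,RS17}, a minimizer either splits along a sublattice, where induction applies, or is a critical point. Most of the work goes into excluding dependent critical points. We do this by applying the induction hypothesis twice: after deleting a point, and after slicing the list by parallel lattice hyperplanes.

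\section{Organization of the paper}

Sections~\ref{sec:not}--\ref{sec:def} collect notation, quoted results and elementary identities. Section~\ref{sec:simplex} proves the geometric inequality, and Section~\ref{sec:main} constructs the packings. Section~\ref{sec:open} lists open questions.

\section{Notation}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean norm, $x^{\otimes2}=xx^\top$ and $\ln_+=\max(\ln,0)$. Symmetric matrices carry the inner product $\langle A,B\rangle=\tr AB$, the corresponding norm $\|\cdot\|_F$, the operator norm $\|\cdot\|_{\rm op}$ and the semidefinite order $\preceq$.

A \emph{lattice} $\Lambda$ is a discrete subgroup of a Euclidean space, and a \emph{sublattice} is a subgroup of any rank. The determinant $\det\Lambda$ is the covolume of $\Lambda$ in its span, with $\det\{0\}=1$. The dual lattice is $\Lambda^*$. A full-rank lattice has density $1/\det\Lambda$. We call $\Lambda$ \emph{admissible} if all its sublattices have determinant at least $1$, and \emph{stable} if in addition $\det\Lambda=1$. Distinct points of an admissible lattice are at distance at least $1$.

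Asymptotic notation refers to $n\to\infty$ with list sizes bounded.

\section{Preliminaries}

\begin{theorem}[Canonical filtration \cite{Stu76,Gra84}; see also \cite{RS17}]\label{thm:filt}
For every full-rank lattice $\Gamma\subset\R^d$ there are an orthogonal decomposition $\R^d=E_1\oplus\dots\oplus E_m$ and numbers $0<c_1<\dots<c_m$ such that, for each $j$, the projection of $\Gamma\cap(E_1\oplus\dots\oplus E_j)$ to $E_j$ is $c_j$ times a stable lattice spanning $E_j$.
\end{theorem}

\begin{theorem}[Hermite constants \cite{Bli14,CS99,Ngu10}]\label{thm:herm}
Every lattice of rank $k$ and determinant $1$ has a nonzero vector of squared length at most $\gamma_k$, where
\[
\gamma_k^k=1,\ \tfrac43,\ 2,\ 4,\ 8,\ \tfrac{64}3,\ 64,\ 256\qquad(k=1,\dots,8).
\]
For all $k$, we have $\gamma_k\le1+k/4$ and $\gamma_k\le\frac2\pi\Gamma(2+k/2)^{2/k}$. In particular $\gamma_k\le3$ for $k\le13$.
\end{theorem}

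\begin{theorem}[Siegel \cite{Sie45}, Rogers \cite{Rog55}]\label{thm:rogers}
Let $\Lambda\subset\R^n$ be a Haar random lattice of density $\lambda$, let $1\le j<n$, and let $\phi\ge0$ be a Borel function on $(\R^n)^j$. The expected sum of $\phi$ over the linearly independent $j$-tuples in $\Lambda$ equals $\lambda^j\int\phi$.
\end{theorem}

We also use Mahler's compactness theorem \cite{Cas59}: lattices of a fixed rank, with minimum distance bounded below and determinant bounded above, have bases that lie in a compact set of linearly independent tuples.

\section{Basic definitions and facts}\label{sec:def}

A \emph{list} is a set $\cL=\{x_1,\dots,x_L\}$ of distinct points. Given weights $w_1,\dots,w_L>0$, let $W=\sum_iw_i$ and $\bar x=W^{-1}\sum_iw_ix_i$. Define
\[
Q_w(\cL)=\sum_iw_i(x_i-\bar x)^{\otimes2},\qquad S_w(\cL)=\tr Q_w(\cL),\qquad \Psi(w)=L-1+\ln\frac{w_1\cdots w_L}{W}.
\]
For unit weights we drop the subscript. The \emph{average squared radius} is $\arad(\cL)=S(\cL)/L$.

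\begin{definition}
A set $\mathcal C\subset\R^n$ is an \emph{$(N,L-1)$-average-radius multiple packing} if $\arad(\cL)>nN$ for every list $\cL\subset\mathcal C$ of size $L$.
\end{definition}

Partition $\cL$ into parts $\cL_1,\dots,\cL_J$ with total weights $W_j$ and weighted centroids $\bar x_j$. Direct expansion gives
\begin{align}
Q_w(\cL)&=\sum_jQ_w(\cL_j)+\sum_jW_j(\bar x_j-\bar x)^{\otimes2},\label{eq:splitQ}\\
\Psi(w)&=\sum_j\Psi(w|_{\cL_j})+\Psi(W_1,\dots,W_J).\label{eq:splitPsi}
\end{align}
When $J=2$, the last terms are $h(\bar x_1-\bar x_2)^{\otimes2}$ and $1+\ln h$ respectively, where $h=W_1W_2/W$.

For $L\ge2$ and a probability vector $q$ with positive entries, put
\[
P(q)=(q_1\cdots q_L)^{\frac1{L-1}},\qquad \Phi(\cL,q)=\frac{S_q(\cL)}{(L-1)P(q)}.
\]
If $w=Wq$, then $S_w=WS_q$ and
\begin{equation}\label{eq:tangent}
\Psi(w)=(L-1)\big(1+\ln(WP(q))\big)\le(L-1)WP(q),
\end{equation}
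with equality exactly when $WP(q)=1$. Hence, for $\theta>0$,
\begin{equation}\label{eq:equiv}
\Phi(\cL,q)\ge\theta\ \text{ for all }q\quad\Longleftrightarrow\quad S_w(\cL)\ge\theta\,\Psi(w)\ \text{ for all }w.
\end{equation}
Suppose that these conditions hold and that $S_w(\cL)=\theta\Psi(w)$ for some $w$. Then $w$ minimizes $S_w-\theta\Psi$, and differentiating in $w_i$ gives
\begin{equation}\label{eq:stat}
\|x_i-\bar x\|^2=\theta\Big(\frac1{w_i}-\frac1W\Big)\qquad\text{for all }i.
\end{equation}
A list of size one has $S_w=\Psi=0$.

\section{Average radius in admissible lattices}\label{sec:simplex}

\begin{theorem}\label{thm:simplex}
Let $\cL$ be a list of $L\ge2$ points in an admissible lattice, and let $q$ be a probability vector with positive entries. Then
\[
S_q(\cL)\ge(L-1)(q_1\cdots q_L)^{\frac1{L-1}}.
\]
The inequality is strict if $\cL$ is affinely dependent.
\end{theorem}

Uniform $q$ gives \eqref{eq:sigma}. For the proof, translate so that $0\in\cL$. Let $\Lambda$ be the lattice generated by $\cL$ and let $k$ be its rank. We regard $\Lambda$ as a full-rank admissible lattice in $\R^k$, and use induction on $L+k$.

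Suppose first that $\cL$ is affinely independent, so that $k=L-1$. Then
\[
\det Q_q(\cL)=\det\sum_iq_i(1,x_i)^{\otimes2}=q_1\cdots q_L(\det\Lambda)^2,
\]
and the claim follows from the AM--GM inequality for the eigenvalues. This includes the base case $L=2$.

From now on, suppose that $k\le L-2$ and that $\Phi(\cL,q)\le1$ for some $q$. We derive a contradiction.

\subsection{Reduction to a critical point}

Let $\theta\le1$ be the infimum of $\Phi(T\cL,q)$ over all $q$ and all $T\in\mathrm{GL}_k(\R)$ for which $T\Lambda$ is admissible.

We claim that the infimum is attained. This holds by assumption if $\theta=1$. Otherwise, take a minimizing sequence and write $q_*=\max_iq_i$. We have
\[
S_q(T\cL)=\sum_{i<j}q_iq_j\|Tx_i-Tx_j\|^2\ge q_*(1-q_*),\qquad (L-1)P(q)\le1-q_*,
\]
the latter by AM--GM. So $\Phi\ge q_*\ge1/L$, and $q_*$ stays away from $1$ along the sequence. Hence $S_q$ stays away from $0$, and so do $P(q)$ and all the $q_i$. Since eventually $S_q\le1$, the points $Tx_i$ are bounded, and so is $T$. Admissibility passes to the limit and keeps $T$ invertible. This proves the claim.

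Replace $\cL$, $\Lambda$ and $q$ by a minimizer, and set $w=q/P(q)$. Then
\begin{equation}\label{eq:norm}
w_1\cdots w_L=W,\qquad \Psi(w)=L-1,\qquad S_w(\cL)=\theta(L-1),
\end{equation}
and \eqref{eq:stat} holds. Put
\[
\nu=\frac{L-1}k\ge\frac{L-1}{L-2}>1.
\]

\begin{lemma}\label{lem:iso}
We have $\det\Lambda=1$ and $Q_w(\cL)=\theta\nu I$.
\end{lemma}

\begin{proof}
Suppose that some sublattice $\Lambda_1$ of rank between $1$ and $k-1$ has determinant $1$. By admissibility it is primitive. Let $\pi$ be the orthogonal projection along its span. The lattice $\pi\Lambda$ is admissible, since each of its sublattices has the same determinant as its preimage in $\Lambda$. Let $\cL_1,\dots,\cL_J$ be the fibers of $\pi$ in $\cL$; here $J\ge2$. By \eqref{eq:splitQ}, the induction hypothesis in the form \eqref{eq:equiv}, and \eqref{eq:splitPsi},
\[
S_w(\cL)\ge\sum_jS_w(\cL_j)+S_{(W_j)}(\pi\cL)\ge\sum_j\Psi(w|_{\cL_j})+\Psi(W_1,\dots,W_J)=\Psi(w).
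\]
So $\theta=1$, and $S=\Psi$ for $\pi\cL$ and for every fiber. By the strict part of the induction hypothesis, all these lists are affinely independent.

Consider a fiber $\cL_j$ with $m\ge2$ points. Equality in \eqref{eq:tangent} gives $W_j\ge m^{m/(m-1)}\ge4$. By \eqref{eq:stat} for $\pi\cL$, the point $\pi\cL_j$ is at distance less than $1/2$ from $\pi\bar x$. Points of $\pi\Lambda$ are at distance at least $1$, so there is at most one such fiber. In an affine relation among the points of $\cL$, the coefficients sum to zero on each fiber, because $\pi\cL$ is independent. The relation is then supported on one fiber, and so it is trivial. This contradicts $k\le L-2$.

Thus all nonzero sublattices of rank less than $k$ have determinant greater than $1$. These determinants are norms of vectors in the lattices $\bigwedge^j\Lambda$, so they are bounded away from $1$. Therefore $T\Lambda$ is admissible whenever $T$ is close to $I$ and $\det(T\Lambda)\ge1$. The identity minimizes $\tr(TQ_w(\cL)T^\top)$ among such $T$. This forces $\det\Lambda=1$ and makes $Q_w(\cL)$ a scalar matrix. Its trace is given by \eqref{eq:norm}.
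\end{proof}

Label the points so that $w_1$ is the smallest weight. Let $f$ be a shortest nonzero vector of $\Lambda^*$, and put
\[
\ell=\frac W{w_1}\ge L\ge3,\qquad \gamma=\|f\|^2,\qquad \xi=1-\frac1\gamma.
\]
The sublattice $\Lambda\cap f^\perp$ has determinant $\sqrt\gamma$, so $1\le\gamma\le\gamma_k$. We will show that $\ell$, $\gamma$, $\nu$ and $k$ satisfy incompatible inequalities. The induction hypothesis enters through the next lemma.

\begin{lemma}\label{lem:rescale}
Let $\Gamma$ be an admissible lattice of rank $d\le k$. Let $t_1\ge\dots\ge t_d$ be the numbers $c_j^{-2}$ of Theorem~\ref{thm:filt}, each repeated $\dim E_j$ times. Then $t_i\le1$ and $\prod_it_i=(\det\Gamma)^{-2}$. Moreover, if $\cL_1,\dots,\cL_J$ are weighted lists, each of size less than $L$ and contained in a translate of $\Gamma$, and if $\sum_jQ_w(\cL_j)\preceq\nu I$, then
\[
\sum_j\Psi(w|_{\cL_j})\le\nu\sum_it_i.
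\]
\end{lemma}

\begin{proof}
Admissibility gives $c_1\ge1$, and $\det\Gamma=\prod_jc_j^{\dim E_j}$. Let $T$ act on each $E_j$ as multiplication by $1/c_j$. The determinant of a sublattice $\Gamma'\subset T\Gamma$ is the product over $j$ of the determinants of the projections of $\Gamma'\cap(E_1\oplus\dots\oplus E_j)$ to $E_j$. Each projection lies in a stable lattice, so $T\Gamma$ is admissible. By induction, $\sum_j\Psi(w|_{\cL_j})\le\sum_jS_w(T\cL_j)\le\nu\tr T^2$.
\end{proof}

\subsection{Deleting a point}

By \eqref{eq:splitQ}, \eqref{eq:stat} and Lemma~\ref{lem:iso}, for each $i$ there is a unit vector $u_i$ with
\begin{equation}\label{eq:del}
Q_w(\cL\setminus\{x_i\})=Q_w(\cL)-\frac{w_iW}{W-w_i}(x_i-\bar x)^{\otimes2}=\theta\nu\Big(I-\frac{u_i^{\otimes2}}\nu\Big).
\end{equation}
This matrix is nonsingular, so no affine hyperplane contains $L-1$ points of $\cL$. Define
\[
\tau_0=\ln w_1+\ln\Big(1-\frac1\ell\Big),\qquad \tau=\tau(\ell)=\frac{\ln\ell}{\ell-1}+\ln\Big(1-\frac1\ell\Big).
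\]

\begin{lemma}\label{lem:delete}
With $b=\max\{1/\gamma,\sqrt{1-1/\nu}\}$, we have $0\le\dfrac{1-b}{1+b}\le\tau_0\le\tau$.
\end{lemma}

\begin{proof}
Among $L$ numbers that are at least $w_1$ and sum to $W$, the product is smallest when all but one equal $w_1$. So \eqref{eq:norm} gives $W\ge w_1^{L-1}(W-(L-1)w_1)$. The function $m\mapsto-\frac1m\ln(1-m/\ell)$ increases on $(0,\ell)$, and therefore
\[
\ln w_1\le-\frac1{L-1}\ln\Big(1-\frac{L-1}\ell\Big)\le\frac{\ln\ell}{\ell-1}.
\]
Hence $\tau_0\le\tau$.

Let $D=I-u_1^{\otimes2}/\nu$. The map $D^{-1/2}$ decreases no length, so $\Gamma=D^{-1/2}\Lambda$ is admissible. By \eqref{eq:del}, Lemma~\ref{lem:rescale} applies to the single list $D^{-1/2}(\cL\setminus\{x_1\})$. By \eqref{eq:norm}, $\Psi(w_2,\dots,w_L)=L-2-\tau_0$. Since $\nu k=L-1$, we obtain
\begin{equation}\label{eq:delsum}
\nu\sum_{i=1}^k(1-t_i)\le1+\tau_0,\qquad \prod_{i=1}^kt_i=1-\frac1\nu.
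\end{equation}

We bound the smallest number $t_k$ from below. If the last space $E_m$ of the filtration has dimension at least $2$, then $t_k^2\ge1-1/\nu$. If it has dimension $1$, then $t_k$ is the squared length of a nonzero vector of $\Gamma^*=D^{1/2}\Lambda^*$, and so $t_k\ge\gamma(1-1/\nu)$. In both cases
\[
t_k\ge a:=\frac{1-1/\nu}b,\qquad\text{where } a\le b\le1.
\]
After padding with zeros, the vector $(-\ln t_i)_i$ is thus majorized by $(-\ln a,-\ln b,0,\dots)$. Since $1-e^{-y}$ is concave,
\[
\sum_i(1-t_i)\ge(1-a)+(1-b)=(1-ab)+(1-a)(1-b).
\]
Finally $1-ab=1/\nu$, so \eqref{eq:delsum} and $a\le b$ give
\[
\tau_0\ge\frac{(1-a)(1-b)}{1-ab}\ge\frac{1-b}{1+b}.\qedhere
\]
\end{proof}

\subsection{Slicing into layers}

For $G\ge1$ define
\[
H(G)=\sum_{i\ge1}\ln_+\frac G{\max(1,i/2)^2}.
\]
Then $H(1)=0$, $H(2)=\ln4$ and $H(3)=\ln12$. At most $2\sqrt G$ terms are nonzero, so $H'(G)\le2/\sqrt G$ almost everywhere. Hence $H(G)\le4(\sqrt G-1)$.

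\begin{lemma}\label{lem:layers}
\begin{enumerate}
\item[(a)] For every $G>1$, we have $\nu(2-1/\gamma-\gamma/G)\le H(G)$. In particular, $\nu\le GH(G)/(G-1)$ if $\gamma\le G$.
\item[(b)] We have $\xi\ge\min\{\ell^{-1/2},\,0.307\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Partition $\cL$ into nonempty \emph{layers} $\cL_1,\dots,\cL_J$ according to the integer \emph{height} $\langle f,x\rangle$. Here $J\ge2$. By \eqref{eq:splitQ} and Lemma~\ref{lem:iso}, Lemma~\ref{lem:rescale} applies to the layers with $\Gamma=\Lambda\cap f^\perp$. The $k-1$ numbers $t_i$ satisfy $\sum_i(1-t_i)\ge1-\prod_it_i=1-1/\gamma$. Hence $\sum_j\Psi(w|_{\cL_j})\le\nu(k-2+1/\gamma)$; for $k=1$ both sides vanish. By \eqref{eq:splitPsi} and \eqref{eq:norm},
\[
\Psi(W_1,\dots,W_J)\ge\nu(2-1/\gamma).
\]

Now remove the layers one at a time. When $i+1$ layers remain, remove one whose height is farthest from their weighted mean height. Let $A$ be its weight, let $A'$ be the total weight of the other $i$ layers, and put $h_i=AA'/(A+A')$. Let $\Delta_i$ be the distance from its height to the weighted mean height of those $i$ layers. The removed layer is the highest or the lowest, and the $i+1$ heights span an interval of length at least $i$. So $\Delta_i\ge\max(1,i/2)$. Repeated use of the two-part case of \eqref{eq:splitQ} and \eqref{eq:splitPsi} gives
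\begin{equation}\label{eq:merge}
\sum_{i=1}^{J-1}h_i\Delta_i^2=f^\top Q_w(\cL)f\le\nu\gamma,\qquad
\sum_{i=1}^{J-1}(1+\ln h_i)\ge\nu\Big(2-\frac1\gamma\Big)=\nu\gamma(1-\xi^2).
\end{equation}

For (a), sum the inequalities $1+\ln h_i\le h_i\Delta_i^2/G+\ln(G/\Delta_i^2)$. The second statement follows because $2-1/\gamma-\gamma/G$ is concave in $\gamma$ and equals $1-1/G$ at both ends of $[1,G]$.

For (b), suppose first that $J\ge3$. Let $A_1,A_2,A_3$ be the weights of the last three layers, listed in monotone order of height so that the third is removed first. Each weight is at least $W/\ell$. Thus $h_1\le(1-1/\ell)A_1$ and $h_2\le(1-1/\ell)A_3$. Also $\Delta_2\ge1+A_1/(A_1+A_2)$, so
\[
h_2\Delta_2^2-h_2\ge\frac{2A_1A_3}{A_1+A_2+A_3}\ge\frac{A_1+A_3}\ell\ge\frac{h_1+h_2}{\ell-1}.
\]
For $i\ge3$ we have $\Delta_i^2\ge9/4\ge\ell/(\ell-1)$. Altogether $\sum_ih_i\le(1-1/\ell)\sum_ih_i\Delta_i^2$. Since $1+\ln h_i\le h_i$, \eqref{eq:merge} gives $\xi^2\ge1/\ell$.

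Suppose next that $J=2$. No hyperplane contains $L-1$ of the points, so both layers have weight at least $2w_1$. Also $\tau_0\ge0$ means that $w_1\ge\ell/(\ell-1)$. Hence $z:=\nu\gamma$ satisfies
\[
z\ge h_1\ge2w_1\Big(1-\frac2\ell\Big)\ge2\,\frac{\ell-2}{\ell-1}\ge2\,\frac{L-2}{L-1}\ge\frac2\nu.
\]
Together with \eqref{eq:merge}, this gives
\[
z^2\ge\frac2{1-\xi},\qquad \xi^2\ge1-\frac{1+\ln z}z.
\]
The last expression increases for $z\ge1$. Starting from $\xi\ge0$ and applying these two inequalities three times gives $\xi\ge0.218$, then $\xi\ge0.284$, then $\xi\ge0.307$.
\end{proof}

\subsection{Hermite constants and proof of Theorem~\ref{thm:simplex}}

We have $\tau'(\ell)=(2-2/\ell-\ln\ell)/(\ell-1)^2$. So on $[3,\infty)$ the function $\tau$ is positive, has a single maximum at a point of $(4.9,5)$, and decreases afterwards. At the maximum, $\tau=2/\ell+\ln(1-1/\ell)<0.18$. The function $(\ell-1)\tau(\ell)$ is increasing, as its derivative is $2/\ell+\ln(1-1/\ell)>0$, and it is at most $\ln\ell-1+1/\ell$.

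We first show that $\xi/(2-\xi)>\tau$. If $\xi\ge0.307$, the left side exceeds $0.18$. Otherwise Lemma~\ref{lem:layers}(b) gives $\xi\ge\ell^{-1/2}$ and $\ell>10$. Since $\ln\ell\le\sqrt\ell/2+0.78$,
\[
(\ell-1)\tau\le\ln\ell-0.9<\frac{\sqrt\ell}2\le\frac{\ell-1}{2\sqrt\ell-1}\le(\ell-1)\frac\xi{2-\xi}.
\]

If $b=1/\gamma$ in Lemma~\ref{lem:delete}, then $(1-b)/(1+b)=\xi/(2-\xi)>\tau$, which is impossible. So $b=\sqrt{1-1/\nu}$, and that lemma gives
\begin{equation}\label{eq:FK}
\nu\ge F(\ell):=\frac{(1+\tau)^2}{4\tau},\qquad k\le K(\ell):=\frac{\ell-1}{F(\ell)}.
\end{equation}

Next we bound $\ell$. By \eqref{eq:FK} and Theorem~\ref{thm:herm},
\[
\gamma\le1+k/4\le G:=1+(\ell-1)\tau\le\ln\ell+1/\ell.
\]
Then Lemma~\ref{lem:layers}(a) gives
\[
\frac{\ell-1}{4(G-1)}=\frac1{4\tau}\le\nu\le\frac{4G(\sqrt G-1)}{G-1}.
\]
If $\ell\ge100$, this implies $\ell-1\le16g(\sqrt g-1)$ with $g=\ln\ell+0.01$. But the right side is less than $85$ at $\ell=100$, and its derivative in $\ell$ is less than $1$ from there on. Hence $\ell<100$.

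Both $F$ and $K$ increase on $[5,\infty)$. We need the following values, truncated to three decimals.
\[
\begin{array}{c|ccccc}
\ell_0&11&13&19&34&100\\\hline
F(\ell_0)&2.266&2.403&2.810&3.765&7.364\\
K(\ell_0)&4.412&4.993&6.405&8.763&13.442
\end{array}
\]
For each $\ell_0$ in the table, $\nu<F(\ell_0)$ implies $\ell<\ell_0$, and $\ell<\ell_0$ implies $k\le K(\ell_0)$. (When $\ell\le5$, the latter holds because $k\le L-2\le3$.) We now alternate these implications with Theorem~\ref{thm:herm} and Lemma~\ref{lem:layers}.
\begin{enumerate}
\item From $\ell<100$ we get $k\le13$ and $\gamma\le3$. So $\nu\le\frac32\ln12<3.73$, and $\ell<34$.
\item Then $k\le8$ and $\gamma\le2$. So $\nu\le2\ln4<2.78$, and $\ell<19$.
\item Then $k\le6$ and $\gamma\le5/3$, while Lemma~\ref{lem:layers}(b) gives $\gamma\ge1.29$. In this range $2-1/\gamma-\gamma/2\ge17/30$, so $\nu\le\frac{30}{17}\ln4<2.45$. As $\nu$ is a fraction with denominator $k\le6$, it follows that $\nu\le2.4$. So $\ell<13$.
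\item Then $k\le4$, $\gamma\le\sqrt2$ and $\xi<0.293$. Lemma~\ref{lem:layers}(b) gives $\ell>11$, so $2.26<\nu\le2.4$. This forces $k=3$ and $\nu=7/3$.
\item Now $\xi\le1-2^{-1/3}<0.207$, and Lemma~\ref{lem:layers}(b) gives $\ell>23$.
\end{enumerate}
The last conclusion contradicts $\ell<13$. This proves Theorem~\ref{thm:simplex}.\qed

\begin{corollary}\label{cor:gap}
For each $L\ge3$ there is $\eta_L>0$ such that every affinely dependent list of size $L$ in an admissible lattice has $S(\cL)\ge(1+\eta_L)\sigma_L$.
\end{corollary}

\begin{proof}
Otherwise there is a sequence of such lists with $S\to\sigma_L$. We may assume that each contains $0$ and generates a full-rank lattice in $\R^k$, for a fixed $k\le L-2$. These lattices have minimum distance at least $1$. They are generated by bounded vectors, so their determinants are bounded. By Mahler's theorem, along a subsequence they have bases converging to a basis of an admissible lattice. The coordinates of the list points in these bases are bounded integers, so they are constant along a further subsequence. The limit is a dependent list of $L$ distinct points with $S=\sigma_L$, contrary to Theorem~\ref{thm:simplex}.
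\end{proof}

\section{Lower bounds for lattice packings}\label{sec:main}

\begin{theorem}\label{thm:main}
For every integer $M\ge2$ there is $n_0(M)$ with the following property. For all $n\ge n_0(M)$ and $\lambda>0$, there is a lattice in $\R^n$ of density $\lambda$ that is an $(N,L-1)$-average-radius multiple packing for every $L\in\{2,\dots,M\}$ and $N>0$ satisfying
\begin{equation}\label{eq:main}
\lambda\le\frac1{200}\,n^{\frac2{L-1}}\,\lambda_{n,L}(N).
\end{equation}
\end{theorem}

Since $\lambda_{n,L}(N)$ is proportional to $N^{-n/2}$, the statement is invariant under dilation. It suffices to prove it for one value of $\lambda$ in each dimension. In this section $M$ is fixed, $n$ is large, $2\le L\le M$, and $k$ always denotes $L-1$.

\subsection{Lists in a random lattice}

Let $\Lambda\subset\R^n$ be a Haar random lattice of density $1/V_n$. Let $\cT_L$ be the set of affinely independent lists of size $L$ in $\Lambda$, taken up to translation.

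\begin{lemma}\label{lem:mean}
For every Borel function $\phi\ge0$,
\[
\E\sum_{\cL\in\cT_L}\phi(Q(\cL))=\frac{L^{n/2}}{L!\,V_n^k}\int_{\R^{n\times k}}\phi(YY^\top)\,dY.
\]
\end{lemma}

\begin{proof}
Each class in $\cT_L$ corresponds to exactly $L!$ matrices $X=(x_1-x_L,\dots,x_k-x_L)$ with linearly independent columns in $\Lambda$. We have $Q(\cL)=XCX^\top$, where $C=I_k-\mathbf 1\mathbf 1^\top/L$ and $\det C=1/L$. Apply Theorem~\ref{thm:rogers} and substitute $Y=XC^{1/2}$.
\end{proof}

Define the threshold $s_L$ by
\begin{equation}\label{eq:sL}
\frac{L^{n/2}V_{nk}\,s_L^{nk/2}}{L!\,V_n^k}=m_L:=2^{-k-2}n^{2-2k}.
\end{equation}
By Lemma~\ref{lem:mean}, $m_L$ is the expected number of classes in $\cT_L$ with $S(\cL)\le s_L$. Since $V_m^{2/m}\sim2\pi e/m$, we have $s_L\to kL^{-1/k}=\sigma_L$.

\begin{lemma}\label{lem:dep}
There is $\eta=\eta(M)\in(0,1)$ such that, with probability $1-o(1)$, every affinely dependent list $\cL\subset\Lambda$ of size $L\le M$ has $S(\cL)\ge(1+\eta)s_L$.
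\end{lemma}

\begin{proof}
Fix $1\le j\le M$ and $\delta\in(0,1)$. We claim that, with probability $1-o(1)$, all sublattices of rank $j$ have determinant greater than $\delta$. Estimates of this kind are known \cite{Thu98}; we include a short proof.

Except with probability $2^{-n}$, the minimum distance of $\Lambda$ is at least $1/2$. In that case, a sublattice of rank $j$ and determinant at most $\delta$ has a basis of vectors of length at most some $C=C(j)$. Let $z_1,\dots,z_j$ be independent and uniform in the unit ball, and let $r_i$ be the distance from $z_i$ to the span of $z_1,\dots,z_{i-1}$. The $r_i$ are independent by rotation invariance. By Theorem~\ref{thm:rogers} and Markov's inequality, the expected number of such bases is
\[
C^{nj}\,\Prob\big(r_1\cdots r_j\le\delta C^{-j}\big)\le C^{j^2}\delta^{n-j}\prod_{i=1}^j\E\,r_i^{-(n-j)}.
\]
Enclose the unit ball in the product of the unit balls of dimensions $i-1$ and $n-i+1$. Polar coordinates in the second factor give $\E\,r_i^{-(n-j)}\le nV_{i-1}V_{n-i+1}/V_n=n^{O(1)}$. This proves the claim.

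Consequently, for fixed $\varepsilon>0$ and with probability $1-o(1)$, all sublattices of $(1+\varepsilon)\Lambda$ of rank at most $M$ are admissible. Corollary~\ref{cor:gap} then gives $S(\cL)\ge(1+\varepsilon)^{-2}(1+\eta_L)\sigma_L$ for every dependent list. Take $\varepsilon$ small and use $s_L\to\sigma_L$.
\end{proof}

The next lemma will bound the number of constraints met by the deformation. Let $g$ be a standard normal variable, put $t_*=16n^{-2}\ln n$, and define
\[
Z_L(t)=\sum_{\cL\in\cT_L:\ S(\cL)\le2s_L}\Prob_g\Big(|g|\sqrt t\,\|Q(\cL)\|_F\ge S(\cL)-s_L\Big),\qquad Z=\sum_{L=2}^M\int_0^{t_*}Z_L(t)\,dt.
\]
These are functions of $\Lambda$, and each sum has finitely many terms.

\begin{lemma}\label{lem:contacts}
For large $n$, we have $\E Z\le5$.
\end{lemma}

\begin{proof}
In Lemma~\ref{lem:mean} write $Y=\sqrt S\,\Theta$, with $\Theta$ uniform on the unit sphere of $\R^{n\times k}$. Then $\|YY^\top\|_F=\kappa S$, where $\kappa=\|\Theta^\top\Theta\|_F\le1$. The two conditions on $S$ in the definition of $Z_L(t)$ say that $S\le s_L/(1-u)$, where $u=\min\{\frac12,\kappa\sqrt t\,|g|\}$. Hence
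\[
\E Z_L(t)=m_L\,\E(1-u)^{-nk/2}.
\]
Put $\alpha=nk\kappa\sqrt t/2$ and $\beta=nk\kappa^2t/2$. For $t\le t_*$ we have $\alpha^2/2\le2k^2\ln n$ and $\beta=O(n^{-1}\ln n)$. Since $-\ln(1-u)\le u+u^2$ on $[0,\frac12]$,
\[
\E_g(1-u)^{-nk/2}\le\E_g\,e^{\alpha|g|+\beta g^2}\le\frac2{\sqrt{1-2\beta}}\exp\frac{\alpha^2}{2(1-2\beta)}=(2+o(1))\,e^{n^2k^2\kappa^2t/8}.
\]

Now $\kappa^2=1/k+\|\Theta^\top\Theta-I/k\|_F^2$. Each entry of $\Theta^\top\Theta-I/k$ is a $2$-Lipschitz function of $\Theta$ with mean zero. Concentration on the sphere \cite{Ver18} gives $\kappa^2\le1/k+n^{-1/2}$ except with probability $e^{-\Omega(\sqrt n)}$. So, uniformly in $t\le t_*$,
\[
\E Z_L(t)\le m_L\Big((2+o(1))e^{n^2kt/8}+3n^{2k^2}e^{-\Omega(\sqrt n)}\Big)\le3m_Le^{n^2kt/8}.
\]
The integral over $[0,t_*]$ is at most $24m_Ln^{2k-2}/k=6\cdot2^{-k}/k$. The sum of these numbers is at most $6\ln2<5$.
\end{proof}

\subsection{Deforming the quadratic form}

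Let $\cH$ be the space of symmetric $n\times n$ matrices of trace zero, so that $\dim\cH\ge n^2/2$. Let $(X_t)$ be a standard Brownian motion in $\cH$. The following lemma is Klartag's construction \cite{Kla25}, stated for general linear constraints. Part (c) uses an idea that \cite{Kla25} attributes to Maurey.

\begin{lemma}\label{lem:walk}
Let $Q_1,\dots,Q_r$ be symmetric matrices and let $d_1,\dots,d_r>0$. There is a random matrix $B\in\cH$ such that:
\begin{enumerate}
\item[(a)] almost surely, $\langle B,Q_i\rangle\ge-d_i$ for all $i$;
\item[(b)] $\E\|B\|_F^2\ge t_*\dim\cH-\sum_i\int_0^{t_*}\Prob(|g|\sqrt t\,\|Q_i\|_F\ge d_i)\,dt$;
\item[(c)] $\E\phi(B)\le\E\phi(X_{t_*})$ for every convex function $\phi\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start at $B_0=0$. Call the index $i$ \emph{frozen} from the first time at which $\langle B_t,Q_i\rangle=-d_i$. Let $\Pi_t$ be the orthogonal projection of $\cH$ onto the subspace of matrices orthogonal to all frozen $Q_i$, and let $dB_t=\Pi_t\,dX_t$. The projection changes at most $r$ times, so this defines the process successively between stopping times. Put $B=B_{t_*}$. Once $i$ is frozen, $\langle B_t,Q_i\rangle$ stays constant. This gives (a).

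The continuous martingale $\langle B_t,Q_i\rangle$ has quadratic variation at most $t\|Q_i\|_F^2$. By time change and the reflection principle, $i$ is frozen by time $t$ with probability at most $\Prob(|g|\sqrt t\,\|Q_i\|_F\ge d_i)$. By the It\^o isometry, $\E\|B\|_F^2=\int_0^{t_*}\E\operatorname{rank}\Pi_t\,dt$. Each frozen index lowers the rank by at most one, which gives (b).

By L\'evy's characterization, $X'_t=\int_0^t(2\Pi_s-I)\,dX_s$ is also a standard Brownian motion in $\cH$. Since $B=(X_{t_*}+X'_{t_*})/2$, convexity gives (c).
\end{proof}

\subsection{The packing and proof of Theorem~\ref{thm:main}}

The probability that $S(\cL)\le s_L$ for some $L$ and some $\cL\in\cT_L$ is at most $\sum_Lm_L\le1/4$. By Lemma~\ref{lem:contacts}, $\Prob(Z>10)\le1/2$. So we can fix a lattice $\Lambda$ that avoids both events and satisfies the conclusion of Lemma~\ref{lem:dep}.

Apply Lemma~\ref{lem:walk} to the pairs $(Q(\cL),\,S(\cL)-s_L)$, for all $L\le M$ and all $\cL\in\cT_L$ with $S(\cL)\le2s_L$. Part (b) gives
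\[
\E\|B\|_F^2\ge8\ln n-10.
\]
Standard bounds for Gaussian matrices \cite{Ver18} give $\E\|X_{t_*}\|_{\rm op}^2=O(nt_*)$ and $\E\|X_{t_*}\|_F^4=O(n^4t_*^2)$. By part (c), $\E\|B\|_F^4=O(\ln^2n)$, and the event $\|B\|_{\rm op}>n^{-1/4}$ has probability $O(n^{-1/2}\ln n)$. By Cauchy--Schwarz, this event contributes $o(1)$ to $\E\|B\|_F^2$. So some realization of $B$ satisfies (a) together with
\[
\|B\|_{\rm op}\le n^{-1/4},\qquad \|B\|_F^2\ge8\ln n-11.
\]
Let $T=(I+B)^{1/2}$. Our packing is $T\Lambda$.

\emph{Radius.} For a list $\cL\subset\Lambda$ of size $L\le M$,
\[
S(T\cL)=S(\cL)+\langle B,Q(\cL)\rangle\ge(1-n^{-1/4})S(\cL).
\]
If $\cL$ is affinely independent and $S(\cL)\le2s_L$, then $S(T\cL)\ge s_L$ by (a). Every other list has $S(\cL)\ge(1+\eta)s_L$, and then $S(T\cL)\ge s_L$ for large $n$. Thus every list of size $L$ in $T\Lambda$ has average squared radius at least $s_L/L$.

\emph{Density.} Since $\tr B=0$ and $\ln(1+x)\le x-x^2/2+x^3/3$,
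\[
\ln\det(I+B)\le-\Big(\frac12-\frac{n^{-1/4}}3\Big)\|B\|_F^2\le-4\ln n+6.
\]
So $T\Lambda$ has density $\lambda\ge e^{-3}n^2/V_n$. By \eqref{eq:sL} and $8e^3<200$,
\[
\frac{\lambda^kL^{n/2}V_{nk}\,s_L^{nk/2}}{L!}\ge e^{-3k}2^{-k-2}n^2>200^{-k}n^2.
\]
By \eqref{eq:lambda}, condition \eqref{eq:main} says that the left side, with $nLN$ in place of $s_L$, is at most $200^{-k}n^2$. It therefore implies $s_L/L>nN$. This proves Theorem~\ref{thm:main}.\qed

\subsection{Connections to \cite{ZV22a}}\label{sec:conn}

The substitution in the proof of Lemma~\ref{lem:mean} shows that the set
\[
\{(x_1,\dots,x_k)\in(\R^n)^k:\ \arad(\{x_1,\dots,x_k,0\})\le nN\}
\]
has volume $L^{n/2}V_{nk}(nLN)^{nk/2}$. Suppose that independent uniform points are placed in a large cube at density $\lambda$, as in \cite{ZV22a}. Up to boundary effects, the expected number of bad lists per point is then $(\lambda/\lambda_{n,L}(N))^{L-1}$. The expurgation step there needs this number to be less than $1$. In Theorem~\ref{thm:main} the same quantity is of order $n^2$, the number of parameters of a quadratic form. This accounts for the exponent $2/(L-1)$.

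\section{Open questions}\label{sec:open}

\begin{enumerate}
\item Is $\overline C_{L-1}(N)>R_L(N)$ for some $L$? A polynomial gain in density does not decide this.
\item Can the cyclotomic symmetries of \cite{AGZ26,GGS26} be used for $L\ge3$? One would need an analog of Theorem~\ref{thm:simplex} for lists that are dependent over a cyclotomic ring.
\item What is the best constant $\eta_L$ in Corollary~\ref{cor:gap}? Our compactness argument gives no value for it, and hence none for $n_0(M)$.
\end{enumerate}

\begin{thebibliography}{CJMS23}

\bibitem[AGZ26]{AGZ26} E.~B. Abuya, N.~Gargava, and Y.~Zhao. Stochastically evolving ellipsoids with symmetries. arXiv:2606.05105, 2026.

\bibitem[BF63]{BF63} N.~M. Blachman and L.~Few. Multiple packing of spherical caps. \emph{Mathematika}, 10:84--88, 1963.

\bibitem[Bli14]{Bli14} H.~F. Blichfeldt. A new principle in the geometry of numbers, with some applications. \emph{Trans. Amer. Math. Soc.}, 15:227--235, 1914.

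\bibitem[Bli05]{Bli05} V.~M. Blinovsky. Random sphere packing. \emph{Probl. Inf. Transm.}, 41:319--330, 2005.

\bibitem[Cas59]{Cas59} J.~W.~S. Cassels. \emph{An Introduction to the Geometry of Numbers}. Springer, 1959.

\bibitem[CJMS23]{CJMS23} M.~Campos, M.~Jenssen, M.~Michelen, and J.~Sahasrabudhe. A new lower bound for sphere packing. arXiv:2312.10026, 2023.

\bibitem[CS99]{CS99} J.~H. Conway and N.~J.~A. Sloane. \emph{Sphere Packings, Lattices and Groups}. Springer, third edition, 1999.

\bibitem[ERS22]{ERS22} Y.~Eisenberg, O.~Regev, and N.~Stephens-Davidowitz. A tight reverse Minkowski inequality for the Epstein zeta function. arXiv:2201.05201, 2022.

\bibitem[GGS26]{GGS26} N.~Gargava, M.~Gr\"obner, and M.~Simkin. A cyclotomic gluing construction for lattice sphere packings. arXiv:2610.12619, 2026.

\bibitem[GP12]{GP12} E.~Grigorescu and C.~Peikert. List decoding Barnes--Wall lattices. In \emph{IEEE Conference on Computational Complexity}, pages 316--325, 2012.

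\bibitem[Gra84]{Gra84} D.~R. Grayson. Reduction theory using semistability. \emph{Comment. Math. Helv.}, 59:600--634, 1984.

\bibitem[Kla25]{Kla25} B.~Klartag. Lattice packing of spheres in high dimensions using a stochastically evolving ellipsoid. arXiv:2504.05042, 2025.

\bibitem[LM15]{LM15} S.~Lovett and R.~Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.}, 44:1573--1582, 2015.

\bibitem[MP22]{MP22} E.~Mook and C.~Peikert. Lattice (list) decoding near Minkowski's inequality. \emph{IEEE Trans. Inform. Theory}, 68:863--870, 2022.

\bibitem[Ngu10]{Ngu10} P.~Q. Nguyen. Hermite's constant and lattice algorithms. In \emph{The LLL Algorithm}, pages 19--69. Springer, 2010.

\bibitem[Rog47]{Rog47} C.~A. Rogers. Existence theorems in the geometry of numbers. \emph{Ann. of Math.}, 48:994--1002, 1947.

\bibitem[Rog55]{Rog55} C.~A. Rogers. Mean values over the space of lattices. \emph{Acta Math.}, 94:249--287, 1955.

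\bibitem[RS17]{RS17} O.~Regev and N.~Stephens-Davidowitz. A reverse Minkowski theorem. In \emph{ACM Symposium on Theory of Computing}, 2017. arXiv:1611.05979.

\bibitem[Sie45]{Sie45} C.~L. Siegel. A mean value theorem in geometry of numbers. \emph{Ann. of Math.}, 46:340--347, 1945.

\bibitem[Stu76]{Stu76} U.~Stuhler. Eine Bemerkung zur Reduktionstheorie quadratischer Formen. \emph{Arch. Math.}, 27:604--610, 1976.

\bibitem[SW16]{SW16} U.~Shapira and B.~Weiss. Stable lattices and the diagonal group. \emph{J. Eur. Math. Soc.}, 18:1753--1767, 2016.

\bibitem[Thu98]{Thu98} J.~L. Thunder. Higher-dimensional analogs of Hermite's constant. \emph{Michigan Math. J.}, 45:301--314, 1998.

\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[ZV19]{ZV19} Y.~Zhang and S.~Vatedka. List decoding random Euclidean codes and infinite constellations. arXiv:1901.03790, 2019.

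\bibitem[ZV22a]{ZV22a} Y.~Zhang and S.~Vatedka. Multiple packing: Lower bounds via infinite constellations. arXiv:2211.04407, 2022.

\bibitem[ZV22b]{ZV22b} Y.~Zhang and S.~Vatedka. Multiple packing: Lower and upper bounds. arXiv:2211.04406, 2022.

\bibitem[ZV22c]{ZV22c} Y.~Zhang and S.~Vatedka. Multiple packing: Lower bounds via error exponents. arXiv:2211.04408, 2022.

\end{thebibliography}

\end{document}
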